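# Joint ranges of two-sample rank statistics with arbitrarily missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks which values several two-sample rank statistics can take together when univariate, distinct data are partly missing. We show that the joint range of the Wilcoxon-Mann-Whitney and Ansari-Bradley statistics over all imputations is convex, up to the contribution of one observation, for every data set and any number of missing values. The same holds for the pairs behind the Cucconi and normal-scores tests. We then classify the families of two or more square-integrable, twice continuously differentiable scores whose joint range is always asymptotically convex: each linear combination must be monotone, or convex or concave on a linear or exponential scale. No three scores that are linearly independent modulo constants qualify. For scores that are twice continuously differentiable on $[0,1]$, the worst-case departure from convexity with at most $M$ of $N$ values missing has order $1$ under this condition, and order $1+M^2/N$ otherwise. Convexity gives an approximate minimax formula for location-scale statistics, and the resulting test is valid under any missingness mechanism. For certain small normal alternatives, with values missing completely at random from one sample, it stays consistent with almost three times the missing proportion tolerated by the Holm-Bonferroni combination of separate bounds.

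## 1 Introduction

When nothing is known about why data are missing, a finding is secure if it would be significant whatever the missing values are. Zeng, Adams and Bodenham turn this principle into a location test [14] and a scale test [15] by finding the extreme values of the Wilcoxon-Mann-Whitney and Ansari-Bradley statistics over all imputations. For location-scale testing, they combine the two worst-case $p$-values by the Holm-Bonferroni method.

However, separate bounds allow one imputation to explain away the difference in location and another to explain away the difference in scale. The missing values can only be one set of numbers. We therefore ask which *pairs* of values a single imputation can produce.

Bounding every linear combination of the two statistics gives the convex hull of this joint range. It is not evident that imputations fill the hull. Each imputed value shifts the ranks of the other values, so the effects of different imputed values do not add.

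We prove that they do fill it, with an error that does not grow with the number of missing values (Theorem 3.4). We also show that this behaviour is special. For smooth scores, we give a necessary and sufficient condition for it, which some pairs satisfy and no triple does (Theorem 3.5). For scores that are smooth up to the endpoints, we find the exact order of the worst-case gap (Theorem 3.6).

Two consequences concern testing. First, the smallest possible Lepage or Cucconi statistic is given by the best linear combination of its components, with error at most $24(1/n+1/m)$ for sample sizes $n$ and $m$ (Theorem 4.1). Second, complete-data simulations in [15] tentatively suggest that joint bounds would have power comparable to the Holm-Bonferroni method. We give normal alternatives for which the two powers tend to one and zero, respectively (Proposition 4.2).

## 2 Background

### 2.1 Rank statistics for location and scale

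Let $X$ and $Y$ be samples of sizes $n,m\ge1$, and let $N=n+m$. All $N$ values are distinct, and $R(x)$ denotes the number of them that are at most $x$. A *score* is a continuous function $f:(0,1)\to\mathbb R$. We write
$$f[i]=f\left(\frac{i}{N+1}\right),\qquad S_f=\sum_{x\in X}f[R(x)],\qquad \omega(f)=\max_{1\le i\le N}f[i]-\min_{1\le i\le N}f[i].$$
Thus $\omega(f)$ is the range of one term of $S_f$.

Fix scores $a=(a_1,\dots,a_d)$. Throughout, $d\ge2$ and $1,a_1,\dots,a_d$ are linearly independent. Let $V$ be the span of $a_1,\dots,a_d$, and let $S=(S_{a_1},\dots,S_{a_d})$. Three classical pairs are listed below, where $\Phi$ is the standard normal distribution function.

| Test | Location score $a_1$ | Scale score $a_2$ |
|---|---|---|
| Lepage [9] | $2t-1$ (Wilcoxon-Mann-Whitney) | $\lvert 2t-1\rvert$ (Ansari-Bradley [1]) |
| Cucconi [4] | $2t-1$ | $(2t-1)^2$ (Mood [10]) |
| Normal scores | $\Phi^{-1}(t)$ (van der Waerden) | $\Phi^{-1}(t)^2$ (Klotz [8]) |

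The null hypothesis is that all observations are independent with a common continuous distribution. Let $\mu_j$ and $\sigma_j^2$ be the null mean and variance of $S_{a_j}$. Each of these tests rejects for large values of
$$Q=Z_1^2+Z_2^2,\qquad Z_j=(S_{a_j}-\mu_j)/\sigma_j.$$
Cucconi's statistic is usually written in another basis, and equals $Q/2$.

### 2.2 Imputations and the joint range

Suppose $k$ values of $X$ and $l$ values of $Y$ are missing.

**Definition 2.1.** An *imputation* $z$ assigns real numbers to the missing values so that all $N$ values are distinct. The *joint range* is the set $\mathcal S$ of vectors $S(z)$ over all imputations.

**Definition 2.2.** The *gap* of a data set is
$$\max_{P\in\operatorname{conv}\mathcal S}\ \min_z\|S(z)-P\|.$$
We denote by $\Delta(N,M)$ the largest gap among data sets of total size $N$ with at most $M$ missing values.

For the scores above and comparable sample sizes, $\sigma_j$ has order $\sqrt N$. A gap of $o(\sqrt N)$ is then negligible for testing.

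### 2.3 Related work

Bounds that make no assumption about missing values were developed for randomized experiments by Horowitz and Manski [7], and for individual rank statistics in [14, 15, 16]. The extremal imputations in Lemma A.2 are those found in [15] for the Ansari-Bradley score. We know of no earlier study of the convexity of the joint range.

In observational studies, Fogarty and Small [6] showed the benefit of requiring one hidden bias to explain several outcomes. Rosenbaum [12] and Cohen, Olson and Fogarty [3] optimize over linear combinations of statistics. Our test borrows these ideas. In their setting the unknown assignment probabilities lie in a convex set by construction, whereas here convexity has to be proved.

Convexity of a joint range is classical for two quadratic forms [5], and it arises in partial identification when unknown contributions are additive [2]. An additive approximation gives our general upper bound of order $1+M^2/N$, but does not give Theorem 3.4. Inequality (B.3) below is a differential form of the signed-ratio condition of Quah and Strulovici [11].

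## 3 Main Results

Section 3.1 gives a condition under which the joint range is convex up to one observation. Section 3.2 shows that the condition is necessary for smooth scores. Proofs are given in the Supplementary Material.

### 3.1 Filling the convex hull with imputations

**Definition 3.1.** For $\kappa\ne0$, a score $f$ is *$\kappa$-convex* if $f(t)$ is a convex function of $e^{\kappa t}$. It is *$0$-convex* if it is convex.

For differentiable $f$, this means that $e^{-\kappa t}f'(t)$ is nondecreasing.

**Condition 3.2.** For each $f\in V$, either $f$ is monotone, or one of $f$ and $-f$ is $\kappa$-convex for some real $\kappa$, which may depend on $f$.

**Proposition 3.3.**

1. *Condition 3.2 holds for $(t,\psi)$ if $\psi$ is convex or concave. For continuously differentiable $\psi$, it holds only then.*
2. *It holds for the normal-scores pair, and fails if $\cos 2\pi t\in V$.*
3. *If it holds, then $d=2$ and $V$ contains a nonconstant monotone score.*

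*Proof.* See Section A.1. ∎

In particular, all three pairs of Section 2.1 satisfy the condition. By part 3, a change of basis always makes $a_1$ monotone when the condition holds.

**Theorem 3.4.** *Suppose $(a_1,a_2)$ satisfies Condition 3.2 and $a_1$ is monotone. For any distinct observed data, any numbers of missing values, and any $P\in\operatorname{conv}\mathcal S$, there is an imputation $z$ such that*
$$|S_{a_1}(z)-P_1|\le\omega(a_1),\qquad |S_{a_2}(z)-P_2|\le\omega(a_2).$$

*Proof.* See Sections A.2 and A.3. ∎

**Remark 1.** Under Condition 3.2, the hull is easy to compute. Its vertices are attained by the imputations $z(u,p)$ of Lemma A.2, or by their analogues with $X$ and $Y$ exchanged. There are at most $(k+l+2)(N+1)$ of these, and for fixed $u$ the statistic can be updated in constant time as $p$ increases. The total cost is $O\{(k+l+1)N\log N\}$.

### 3.2 Determining which scores have a convex range

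**Theorem 3.5.** *Suppose the $d\ge2$ scores are square-integrable and twice continuously differentiable on $(0,1)$. The following are equivalent:*

1. *$\Delta(N,N)=o(N)$;*
2. *$\Delta(N,N)=o(\sqrt N)$;*
3. *Condition 3.2 holds.*

*In particular, all three fail when $d\ge3$.*

*Proof.* See Section B.3. ∎

The next result describes the dependence on the number of missing values.

**Theorem 3.6.** *Suppose the $d\ge2$ scores are twice continuously differentiable on $[0,1]$. For all sufficiently large $N$ and all $1\le M\le N$,*
$$\Delta(N,M)\asymp\begin{cases}1,&\text{if Condition 3.2 holds},\\ 1+M^2/N,&\text{otherwise},\end{cases}$$
*where the constants depend only on the scores.*

*Proof.* See Section B.3. ∎

For example, the scores $(t,t^2)$ have bounded gap with any amount of missing data. After adding the skewness score $t^3$, the worst-case gap is $o(\sqrt N)$ exactly when $M=o(N^{3/4})$. The same threshold applies to $(\sin2\pi t,\cos2\pi t)$, which are, up to sign, the optimal location and scale scores for Cauchy data.

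**Remark 2.** The Ansari-Bradley score has a kink, so it is covered by Theorem 3.4 but not by Theorems 3.5 and 3.6. Nevertheless, adding to the Lepage pair any third independent score that is twice continuously differentiable away from $1/2$ gives $\Delta(N,M)\ge cM^2/N$ for some $c>0$ and all large $N$. This is proved in Section B.3.

## 4 Location-scale test using the convex hull

### 4.1 Deciding significance

For a pair of scores with $\sigma_1,\sigma_2>0$, define
$$L=\max_{\|\theta\|\le1}\ \min_z\ \{\theta_1Z_1(z)+\theta_2Z_2(z)\},\qquad \varepsilon^2=\frac{\omega(a_1)^2}{\sigma_1^2}+\frac{\omega(a_2)^2}{\sigma_2^2}.$$
Here $L$ is the distance from the origin to the standardized hull. Reversing the maximum and minimum gives $\min_z\sqrt{Q(z)}$. Under Condition 3.2, the order makes little difference.

**Theorem 4.1.** *Under the assumptions of Theorem 3.4, and with $\sigma_1,\sigma_2>0$,*
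$$L^2\le\min_zQ(z)\le L^2+\varepsilon^2.$$
*For the Lepage and Cucconi pairs with $N\ge3$, we have $\varepsilon^2\le24(1/n+1/m)$.*

*Proof.* See Section C.1. ∎

Let $q_\alpha$ satisfy $\Pr(Q\ge q_\alpha)\le\alpha$ under the null hypothesis with complete data. We propose to reject when $L^2\ge q_\alpha$. The true missing values form one of the imputations, so $L^2\le Q$. The Type I error is therefore at most $\alpha$ under every missingness mechanism. Conversely, if $L^2<q_\alpha-\varepsilon^2$, then some actual imputation is not significant.

**Remark 3.** Some restriction on the scores is needed here. Section C.1 constructs a pair of smooth scores and a sequence of data sets with $L\to0$ but $\min_zQ(z)\ge cN$ for some $c>0$.

### 4.2 Comparison with the Holm-Bonferroni method

The location-scale test of [15] uses only the coordinate directions $\theta$. The following result shows how much the other directions can add.

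**Proposition 4.2.** *Let $X$ and $Y$ be independent random samples, both of size $n$, from $\mathrm N(\sqrt\pi\,\eta,(1+\pi\eta/2)^2)$ and $\mathrm N(0,1)$. Suppose $\lfloor s_1\eta n\rfloor$ values of $X$ and $\lfloor s_2\eta n\rfloor$ values of $Y$ are missing completely at random, where $s_1,s_2\ge0$ are fixed and*
$$s_1+s_2>1,\qquad s_1+3s_2<3.$$
*Fix $\alpha\in(0,1)$ and use critical values $q_\alpha$ that are bounded in $n$. For every sufficiently small fixed $\eta>0$, as $n\to\infty$, the power of the proposed test with the Lepage pair tends to one, and the power of the Holm-Bonferroni test of [15] tends to zero.*

*Proof.* See Section C.2. ∎

To first order in $\eta$, if only $X$ has missing values, the Holm-Bonferroni test fails beyond a missing proportion of $\eta$, while the proposed test is consistent up to $3\eta$. With equal proportions in both samples, the corresponding values are $\eta/2$ and $3\eta/4$.

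## 5 Conclusion

For the Lepage, Cucconi and normal-scores pairs, bounds on linear combinations describe the whole joint range up to one observation. Among smooth square-integrable scores, Condition 3.2 identifies exactly when the range is always asymptotically convex, and it never holds for three statistics.

We have assumed distinct values throughout. The classification does not cover all nonsmooth scores, and the power comparison is asymptotic and concerns one family of alternatives. Extending the classification to nonsmooth scores and to tied data are natural next steps.

# Supplementary Material

## A Convexity of the joint range

A function or sequence $f$ is *quasiconvex* if $f(t_2)\le\max\{f(t_1),f(t_3)\}$ whenever $t_1<t_2<t_3$, and *quasiconcave* if $-f$ is quasiconvex. It is both exactly when it is monotone. A maximum of quasiconvex functions is quasiconvex, and the minimizers of a quasiconvex function form an interval.

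Every $\kappa$-convex score is quasiconvex. Hence, under Condition 3.2, every $f\in V$ is quasiconvex or quasiconcave.

### A.1 Proof of Proposition 3.3

For part 1, if $\psi$ is convex or concave, so is each element of $V$. If $\psi'$ is continuous and not monotone, then for some $c$ the function $\psi'-c$ has alternating signs at three points. The score $\psi-ct$ is then neither quasiconvex nor quasiconcave.

For part 2, write $q=\Phi^{-1}(t)$ and $\phi=\Phi'$. Up to a factor and an additive constant, a nonmonotone combination is $f=(q-c)^2/2$. With $\kappa=c/\phi(c)$,
$$f''-\kappa f'=\frac1{\phi(q)^2}+\frac{q-c}{\phi(q)}\left(\frac q{\phi(q)}-\frac c{\phi(c)}\right)>0,$$
because $q/\phi(q)$ is increasing. Hence $f$ is $\kappa$-convex. For $f=\cos2\pi t$, the nonzero function $e^{-\kappa t}f'$ tends to zero at both endpoints, so it is never monotone. Since $f$ is not monotone either, the condition fails.

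For part 3, consider the unit circle of any two-dimensional subspace of $V$. Its quasiconvex and quasiconcave elements form two closed sets. These sets cover the circle and are negatives of each other, so they intersect. Thus every two-dimensional subspace contains a nonzero monotone score, which is nonconstant by linear independence.

Now choose $t_1<\dots<t_r$ such that no nonzero element of $V$ is constant on these points. If $d\ge3$, the subspace $\{f\in V:f(t_1)=f(t_r)\}$ has dimension at least two. A nonzero monotone element of it would be constant on $[t_1,t_r]$, a contradiction. ∎

### A.2 Reaching the boundary of the hull

A *move* changes the value of one observation, whether observed or imputed. Note that $S_f$ depends only on the pattern of labels $X$ and $Y$ in the ordered sample.

**Lemma A.1.** *If the sequence $f[1],\dots,f[N]$ is quasiconvex or quasiconcave, a move changes $S_f$ by at most $\omega(f)$. If the sequence is nondecreasing, raising a value of $X$ or lowering a value of $Y$ cannot decrease $S_f$.*

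*Proof.* Lowering a value of $Y$ from rank $j$ to rank $i$ changes $S_f$ by the sum of $f[r+1]-f[r]$ over the ranks $r\in\{i,\dots,j-1\}$ held by $X$. The positive increments of the sequence sum to at most $\omega(f)$, and the negative increments sum to at least $-\omega(f)$. This proves the claims for this move and its reverse. For moves in $X$, exchange the samples and use that the two score sums have a constant total. ∎

Let $r_1<\dots<r_{n-k}$ be the ranks of the observed values of $X$ among all observed values. For $0\le u\le l$ and $0\le p\le N-k$, define an imputation $z(u,p)$ as follows. Place $u$ missing values of $Y$ below all observed values and $l-u$ above them. Then insert the missing values of $X$ so that they take the ranks $p+1,\dots,p+k$.

For a score $f$ and $1\le j\le N-k$, let $b(j)=\max\{f[j],f[j+k]\}$. Put
$$A(p)=\sum_{j=1}^kf[p+j],\qquad B(u)=\sum_{i=1}^{n-k}b(r_i+u).$$

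**Lemma A.2.** *Suppose $f$ is quasiconvex. If $p$ minimizes $A$ and $u$ minimizes $B$, then $z(u,p)$ minimizes $S_f$. If $f$ is $\kappa$-convex, the minimizers of $A$ and of $B$ are intervals of integers.*

*Proof.* We have $A(j)-A(j-1)=f[j+k]-f[j]$. Suppose this difference is positive at $j$ and negative at some $j'>j$. Quasiconvexity then gives
$$f[j]<f[j+k]\le f[j'+k]<f[j']\le f[j],$$
which is impossible. Hence $A$ is quasiconvex. For any minimizer $p$, it follows that $b(j)=f[j]$ for $j\le p$ and $b(j)=f[j+k]$ for $j>p$. In particular,
$$\sum_{j=1}^Nf[j]=\min A+\sum_{j=1}^{N-k}b(j).\tag{A.1}$$

Take any imputation, and let $R_0$ denote ranks after the imputed values of $X$ are deleted. Each $y\in Y$ satisfies $R_0(y)\le R(y)\le R_0(y)+k$, so $f[R(y)]\le b(R_0(y))$. Subtracting these inequalities from (A.1) gives
$$S_f\ge\min A+\sum_i b(r_i+u_i),\tag{A.2}$$
where $u_i$ counts the imputed values of $Y$ below the $i$th observed value of $X$. Equality holds when the imputed values of $X$ take the ranks $p+1,\dots,p+k$ for a minimizer $p$ of $A$.

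The sequence $b$ is quasiconvex. Let $c$ minimize it, and let $v$ count the imputed values of $Y$ with $R_0\le c$. Exactly $c-v$ observed values have $R_0\le c$. Therefore each $i$ satisfies
$$r_i+u_i\le r_i+v\le c\qquad\text{or}\qquad c<r_i+v\le r_i+u_i.$$
In both cases $b(r_i+u_i)\ge b(r_i+v)$. Thus $S_f\ge\min A+\min B$, and $z(u,p)$ attains this bound.

Finally, $B(u)$ is the maximum of the sums $\sum_if[r_i+e_i+u]$ over all choices $e_i\in\{0,k\}$. If $f$ is $\kappa$-convex, each sum is convex in $e^{\kappa u/(N+1)}$, or in $u$ when $\kappa=0$. Hence $B$ is quasiconvex. ∎

**Proposition A.3.** *Suppose Condition 3.2 holds, and let $F$ be the intersection of $\operatorname{conv}\mathcal S$ with a supporting line. For each $P\in F$, there is an imputation $z$ with $S(z)\in F$ and $|S_{a_j}(z)-P_j|\le\omega(a_j)$ for $j=1,2$.*

*Proof.* The set $F$ is a segment, possibly a point, on which some functional $P\mapsto\theta\cdot P$ with $\theta\ne0$ is minimal. Let $f=\theta\cdot a$.

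It suffices to join the endpoints of $F$ by a chain of minimizers of $S_f$ whose successive label patterns differ by at most two moves. Indeed, $P$ then lies between the values of $S$ at two successive imputations. By Lemma A.1, their $j$th coordinates differ by at most $2\omega(a_j)$, and the one nearer to $P$ has the required property.

*Case (i): the sequence $f[i]$ is monotone.* Suppose it is nondecreasing, the other case being symmetric. Starting from any minimizer, move the imputed values of $X$ to the bottom and those of $Y$ to the top, one at a time. No move increases $S_f$, and the final pattern does not depend on the starting point. Joining the chains from the two endpoints completes this case.

*Case (ii): the sequence is not monotone.* Exchanging the samples replaces $S$ by a constant minus $S$, and so replaces $f$ by $-f$. We may therefore assume that the sequence $f[i]$ is not quasiconcave. Let $g=\theta^\perp\cdot a$, where $\theta^\perp\ne0$ is perpendicular to $\theta$. For all small $|\tau|$, the score $f+\tau g$ is still not quasiconcave. By Condition 3.2, it is $\kappa$-convex for some $\kappa$ depending on $\tau$.

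Choose $(u,p)$ for $f+\tau g$ as in Lemma A.2. Along some sequence $\tau\downarrow0$, this pair is constant. By continuity, it also minimizes $B$ and $A$ for $f$. Since $\mathcal S$ is finite, $S(z(u,p))$ is the endpoint of $F$ with smallest $S_g$. Taking $\tau\uparrow0$ gives the other endpoint. By Lemma A.2, the two pairs are joined by unit steps in $u$ or $p$ through minimizers of $S_f$.

A unit step in $p$ moves one value across the block of imputed values of $X$. To increase $u$, move one imputed value of $Y$ from the top group to the bottom, and then restore $p$ if necessary by one further move. This gives the required chain. ∎

### A.3 Proof of Theorem 3.4

Let $P^-$ and $P^+$ be the lowest and highest points of the hull with first coordinate $P_1$. Both lie on supporting lines. Let $z^-$ and $z^+$ be the imputations given by Proposition A.3. After a perturbation that preserves ranks, they have no imputed value in common.

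We turn $z^-$ into $z^+$ by replacing one coordinate at a time. Since $a_1$ is monotone, Lemma A.1 divides the replacements into two classes. Those in the first cannot decrease $S_{a_1}$, and those in the second cannot increase it, whatever the other coordinates are.

While both classes have unused replacements, use the first if $S_{a_1}\le P_1$, and the second otherwise. Each step has size at most $\omega(a_1)$, so this preserves
$$|S_{a_1}-P_1|\le\omega(a_1).$$
Once a class is exhausted, $S_{a_1}$ moves monotonically to $S_{a_1}(z^+)$. The inequality therefore holds along the whole path.

Along this path, $S_{a_2}$ starts at or below $P_2+\omega(a_2)$ and ends at or above $P_2-\omega(a_2)$. Its steps have size at most $\omega(a_2)$. The first imputation with $S_{a_2}\ge P_2-\omega(a_2)$ satisfies both required inequalities. ∎

## B Failure of convexity

Write $\rho_f=f''/f'$ wherever $f'\ne0$. We call $(x,y,f)$ an *obstruction* if $0<x<y<1$, $f\in V$, the scores are twice continuously differentiable near $x$ and $y$, the vectors $a'(x)$ and $a'(y)$ are linearly independent, and
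$$f'(x)<0<f'(y),\qquad \rho_f(x)>\rho_f(y).$$

### B.1 A data set with two blocks

**Lemma B.1.** *If an obstruction exists, there is $c>0$ such that $\Delta(N,M)\ge cM^2/N$ for all large $N$ and all $1\le M\le N$.*

*Proof.* Choose $\lambda\in(0,1)$ with $\lambda f'(x)+(1-\lambda)f'(y)=0$. Then
$$\beta:=-\lambda f''(x)-(1-\lambda)f''(y)=(1-\lambda)f'(y)\{\rho_f(x)-\rho_f(y)\}>0.$$
By independence, there is $g\in V$ with $g'(x)=g'(y)=1$.

For small $\delta>0$, take $n=\lfloor\delta N\rfloor$, $j=\lfloor\lambda n\rfloor$, $k=0$ and $l=\min\{M,n\}$. Let the ranks of $X$ among the observed values be
$$r_i=\lfloor xN\rfloor+i\quad(i\le j),\qquad r_i=\lfloor yN\rfloor+i\quad(j<i\le n).$$
Imputations give $X$ the ranks $r_i+u_i$, where $0\le u_1\le\dots\le u_n\le l$, and every such integer sequence occurs.

For any score $h$ and real $u\in[0,l]$, put $H_h(u)=\sum_ih[r_i+u]$. For large $N$, the arguments $(r_i+u)/(N+1)$ lie in $I=[x-3\delta,x+3\delta]$ when $i\le j$, and in $J=[y-3\delta,y+3\delta]$ otherwise. Let $\nu=n/(N+1)$. As $N\to\infty$ and then $\delta\to0$, uniformly in $u$ and $l$,
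$$H_f'/\nu\to0,\qquad H_g'/\nu\to1,\qquad (N+1)H_f''/\nu\to-\beta,$$
while $(N+1)H_g''/\nu$ stays bounded.

Choose $\tau$ so that $h=f+\tau g$ satisfies $H_h(0)=H_h(l)$. The first two limits give $\tau\to0$. We can therefore fix $\delta$ such that, for all large $N$, we have $|\tau|\le1$ and
$$\frac{2\nu}3\le H_g'\le\frac{4\nu}3,\qquad H_h''\le-\frac{\nu\beta}{2(N+1)},\qquad \sup_Ih'\le\frac{f'(x)}2,\qquad \inf_Jh'\ge\frac{f'(y)}2.\tag{B.1}$$
Below, $c$ and $C$ denote positive constants independent of $N$ and $M$.

Let $P$ be the midpoint of the two values of $S$ obtained with all $u_i=0$ and with all $u_i=l$. For an arbitrary imputation $z$, put
$$e=\|S(z)-P\|,\qquad u=u_j,\qquad D=\sum_i|u_i-u|.$$
We have $u_i\le u$ in the first block and $u_i\ge u$ in the second. Hence (B.1) gives
$$Ce\ge\{S_h(z)-H_h(u)\}+\{H_h(u)-H_h(0)\}\ge\frac{cD}N+\frac{c\,u(l-u)}N.\tag{B.2}$$

If $l/8\le u\le7l/8$, then (B.2) yields $e\ge cl^2/N$. Otherwise, (B.1) and (B.2) give
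$$\frac{\nu l}6\le\left|H_g(u)-\frac{H_g(0)+H_g(l)}2\right|\le\frac{CD}N+Ce\le Ce,$$
where the middle step compares both terms with $S_g(z)$. Again $e\ge cl^2/N$. Since $l\ge\delta M/2$, the result follows. ∎

### B.2 Scores with no obstruction

**Lemma B.2.** *If the scores are twice continuously differentiable on $(0,1)$ and there is no obstruction, then Condition 3.2 holds.*

*Proof.* We first show that, for every $f\in V$,
$$\rho_f(x)\le\rho_f(y)\quad\text{whenever }x<y\text{ and }f'(x)f'(y)<0.\tag{B.3}$$
Since $\rho_{-f}=\rho_f$, this is the hypothesis when $a'(x)$ and $a'(y)$ are independent.

Otherwise, these two vectors span a line $E$. If $x$ or $y$ is a limit of points $t$ with $a'(t)\notin E$, then (B.3) follows by continuity. We may thus assume that both belong to
$$U=\{t:f'(t)\ne0\text{, and }a'\in E\text{ on a neighbourhood of }t\}.$$

Since $d\ge2$ and no nonzero element of $V$ is constant, there is $v$ with $a'(v)\notin E$. Choose $g=\theta\cdot a$ with $\theta\perp E$ and $g'(v)=1$. For $t\in U$, we have $g'(t)=g''(t)=0$. Apply the independent case of (B.3) to $g+\tau f$ at the points $t$ and $v$, with $\tau f'(t)<0$, and let $\tau\to0$. This gives
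$$\rho_f(t)\le g''(v)\ \text{ if }t<v,\qquad \rho_f(t)\ge g''(v)\ \text{ if }t>v.$$
If $v$ can be chosen in $(x,y)$, then (B.3) follows.

If it cannot, every point of $(x,y)$ with $f'\ne0$ lies in $U$, and $\rho_f$ is bounded on one side on these points. However, $\log|f'|$ falls to $-\infty$ at the first zero of $f'$ in $(x,y)$, and rises from $-\infty$ at the last. Its derivative $\rho_f$ is therefore unbounded on both sides. This contradiction proves (B.3).

Now let $f\in V$ be nonmonotone. Suppose $f'$ has alternating signs at $t_1<t_2<t_3$. Between the last zero of $f'$ before $t_2$ and the point $t_2$, the function $\rho_f$ is unbounded above. By (B.3) it is also at most $\rho_f(t_3)$, which is impossible.

After changing the sign of $f$ if necessary, all points with $f'<0$ therefore precede all points with $f'>0$. By (B.3), there is a real $\kappa$ with $\rho_f\le\kappa$ on the first set and $\rho_f\ge\kappa$ on the second. Thus $f''\ge\kappa f'$ on both sets, and by continuity on their closure. Elsewhere $f'=f''=0$. Hence $f$ is $\kappa$-convex. ∎

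### B.3 Proofs of the classification results

*Proof of Theorem 3.5.* Statement 2 implies statement 1, and statement 1 implies statement 3 by Lemmas B.1 and B.2.

Assume statement 3. Each $f\in V$ is then monotone near each endpoint. If $f$ is unbounded near zero, then $tf(t)^2\le\int_0^tf^2\to0$ for small $t$, and similarly near one. Hence $\omega(f)=o(\sqrt N)$. Proposition 3.3 and Theorem 3.4, applied after a fixed change of basis, give statement 2. ∎

*Proof of Theorem 3.6.* First take $n=k=1$ and $l=0$, so that $\mathcal S=\{a[1],\dots,a[N]\}$. The curve $a([0,1])$ is compact and has measure zero, while its convex hull has nonempty interior. Fix an interior point that is not on the curve. It belongs to $\operatorname{conv}\mathcal S$ for large $N$, so $\Delta(N,M)\ge c>0$.

Under Condition 3.2, Theorem 3.4 gives a constant upper bound. If the condition fails, Lemmas B.1 and B.2 give $\Delta(N,M)\ge cM^2/N$. It remains to prove that $\Delta(N,M)\le C(1+M^2/N)$.

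Let $G(t)$ count the observed values below $t$. An imputed value $z_j$ has rank within $M$ of $G(z_j)$. The $i$th observed value $x_i$ of $X$ has rank $r_i+\sum_j\mathrm I(z_j<x_i)$. Taylor's theorem gives, uniformly in $z$,
$$S(z)=\sum_ia[r_i]+\sum_jv_j(z_j)+O(M^2/N),$$
where
$$v_j(t)=\mathrm I(\text{the $j$th missing value is in }X)\,a[G(t)]+\frac1{N+1}\sum_ia'[r_i]\,\mathrm I(t<x_i).$$

The ranges of the $v_j$ are uniformly bounded finite sets, and their values can be chosen independently. Thus $\mathcal S$ is within Hausdorff distance $CM^2/N$ of a translate of the sum of these sets, and the same holds for the convex hulls.

The Shapley-Folkman lemma [13] states that a point in the convex hull of a sum of subsets of $\mathbb R^d$ is a sum of points from their hulls, all but at most $d$ of which belong to the subsets themselves. Our sum therefore has bounded gap, which completes the proof. ∎

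*Proof of Remark 2.* The third score $\psi$ has $\psi''\ne0$ at some point other than $1/2$. Otherwise it would be a combination of $1$, $t$ and $|2t-1|$. By reflection, assume this point is $x<1/2$, and take any $y\in(1/2,1)$. The vectors $a'(x)$ and $a'(y)$ are independent.

Adding a combination of the Lepage scores to $\pm\psi$, we obtain $f$ with $f''(x)=-|\psi''(x)|$, $f'(x)=-\tau$ and $f'(y)=1$. For small $\tau>0$ this is an obstruction, and Lemma B.1 applies. ∎

## C Results for the location-scale test

### C.1 The minimax formula

*Proof of Theorem 4.1.* Let $P$ be the point of the standardized hull nearest to the origin. Then $L=\|P\|$, which gives the first inequality.

If $P=0$, Theorem 3.4 gives an imputation with $Q(z)\le\varepsilon^2$. Otherwise, the line through $P$ perpendicular to $P$ supports the hull. Proposition A.3 gives an imputation with $Z(z)$ on this line and $\|Z(z)-P\|\le\varepsilon$. Hence
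$$Q(z)=\|P\|^2+\|Z(z)-P\|^2\le L^2+\varepsilon^2.$$

For the last claim, $\omega^2/\sigma^2$ is unchanged by affine transformations of a score. The usual null variances give the following values.

| Score at rank $i$ | $\omega$ | $\sigma^2/(nm)$ |
|---|---|---|
| $i$ | $N-1$ | $(N+1)/12$ |
| $\lvert i-(N+1)/2\rvert$, $N$ even | $(N-2)/2$ | $(N^2-4)/\{48(N-1)\}$ |
| $\lvert i-(N+1)/2\rvert$, $N$ odd | $(N-1)/2$ | $(N+1)(N^2+3)/(48N^2)$ |
| $\{i-(N+1)/2\}^2$ | at most $(N-1)^2/4$ | $(N+1)(N^2-4)/180$ |

In every row, $\omega^2/\sigma^2\le12N/(nm)$ for $N\ge3$. ∎

*Proof of Remark 3.* The pair $(\sin2\pi t,\cos2\pi t)$ has an obstruction by Proposition 3.3 and Lemma B.2. Use the data and the point $P$ of Lemma B.1 with $M=N$. By Riemann summation, $P=Np_0+O(1)$ for a fixed vector $p_0$.

Add to $a$ a smooth vector function supported outside $I\cup J$, chosen so that $\delta\int_0^1a=p_0$. This leaves $\mathcal S$ unchanged, while the null mean of $S$ becomes $P+O(1)$. Every point of $\mathcal S$ is at distance at least $cN$ from $P$, and $\sigma_j\asymp\sqrt N$. Hence $L\to0$, while $\min_zQ(z)$ is at least a positive multiple of $N$. ∎

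### C.2 Proof of Proposition 4.2

Let $F_\eta$ be the distribution of $X$, and let $a_1=2t-1$ and $a_2=|2t-1|$. For $f\in V$, put $\bar f=\int_0^1f$. Differentiating the normal density in $\eta$ gives
$$\int f(\Phi)\,dF_\eta=\bar f+\eta K(f)+O(\eta^2),$$
where, for a standard normal variable $\xi$,
$$K(f)=\mathrm E\left[f(\Phi(\xi))\left\{\sqrt\pi\,\xi+\frac\pi2(\xi^2-1)\right\}\right].$$
Symmetry and integration by parts give $K(a_1)=2\sqrt\pi\,\mathrm E\phi(\xi)=1$ and $K(a_2)=\pi\,\mathrm E\{|\xi|\phi(\xi)\}=1/2$.

Let $\mu_f$ be the null mean of $S_f$. We claim that
$$\min_z\frac{2\{S_f(z)-\mu_f\}}n=\eta\left\{K(f)-s_1(\bar f-\inf f)-s_2(\sup f-\bar f)\right\}+O(\eta^2)+o_P(1).\tag{C.1}$$
Here $o_P(1)$ refers to $n\to\infty$ with $\eta$ fixed, and the constant in $O(\eta^2)$ does not depend on $n$.

For an imputation $z$, let $H_z(t)=R(t)/(N+1)$. Since $n=m$,
$$2\{S_f(z)-\mu_f\}=\sum_{x\in X}f(H_z(x))-\sum_{y\in Y}f(H_z(y)).$$
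The Glivenko-Cantelli theorem gives $\sup_{z,t}|H_z(t)-\Phi(t)|\le O(\eta)+o_P(1)$. Moreover, $f$ is Lipschitz and $H_z$ is monotone, so the functions $f(H_z)$ have uniformly bounded variation. Uniformly in $z$, the observed terms divided by $n$ therefore equal
$$\int f(H_z)\,d\{(1-s_1\eta)F_\eta-(1-s_2\eta)\Phi\}+o_P(1).$$

The signed measure has total variation $O(\eta)$. Replacing $H_z$ by $\Phi$ thus gives $\eta\{K(f)+(s_2-s_1)\bar f\}$, with error $O(\eta^2)+o_P(1)$.

There are $O(\eta n)$ imputed terms, so the same replacement in them has the same error after division by $n$. The infimum of their contribution is then $\eta(s_1\inf f-s_2\sup f)+o(1)$. This proves (C.1).

For $f=a_1$, $a_2$ and $a_1+a_2$, the expression in braces in (C.1) equals
$$1-s_1-s_2,\qquad \frac{1-s_1-s_2}2,\qquad \frac{3-s_1-3s_2}2,$$
respectively. It is also negative for $-a_1$ and $-a_2$.

Fix $\eta$ small enough that these five nonzero leading terms dominate the $O(\eta^2)$ errors. With probability tending to one, each $Z_j$ takes both signs over the imputations. Replacing one imputed value at a time and using Lemma A.1, we obtain $\min_z|Z_j(z)|=O(n^{-1/2})$ on this event. Both worst-case $p$-values tend to one in probability, so the power of the Holm-Bonferroni test tends to zero.

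On the other hand, with probability tending to one,
$$\min_z\{\sigma_1Z_1(z)+\sigma_2Z_2(z)\}\ge cn$$
for some $c>0$. Taking $\theta$ proportional to $(\sigma_1,\sigma_2)$ shows that $L\to\infty$ in probability. ∎
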